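# A Complexity Dichotomy for Uncapacitated Single-Item Planning over Alternative Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the planning of one item over $m$ uncapacitated facilities and $T$ periods, with setup costs, linear flow costs, and no backlogging or transfers between facilities. Wu and Golbasi proposed a shortest path algorithm for this problem, and later showed that it needs special costs and that the general problem is NP-complete. We introduce an easily computed index $\kappa$ that measures how far the facilities are from a fixed ranking by holding cost. We solve the problem in $2^{O(\kappa)}m^4T^{3\kappa+3}$ operations. This is polynomial for bounded $\kappa$, with any number of facilities and arbitrary production costs. We then prove a converse. If holding costs are restricted only by a partial order from a hereditary class, the problem is strongly NP-hard whenever the class has unbounded index. For nonnegative integer data, with the data and optimal cost at most $T^7$, the exponent of $T$ falls to $\omega\kappa+O(1)$, where $\omega$ is the matrix multiplication exponent. Under the $k$-clique hypothesis, this is optimal up to the additive constant.

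## 1. Introduction

A product can often be made in several plants, and these plants seldom agree in their costs. One may be cheap to run and expensive to store in, while another is the reverse. A good plan may therefore leave the stock of one plant untouched while a second plant covers a few periods, and return to that stock afterwards. Such interleaving is unnecessary in the single-facility model of Wagner and Whitin (1958), and it is what makes facility selection difficult.

Wu and Golbasi (1998) place the uncapacitated single-item, multi-facility problem at the center of a Lagrangean decomposition. Their main result (Theorem 3) states that a shortest path algorithm solves it in polynomial time. That statement needs a restriction on costs, as an example in Section 2.2 shows. Their journal version (Wu and Golbasi 2004) proves NP-completeness for general costs, gives an algorithm exponential in the number of periods, and retains the shortest path algorithm for special cost structures. Related work proves hardness for plants with transfers (Cunha et al. 2020), and polynomial solvability for serial systems with a fixed number of echelons (cf. Ahmed et al. 2016, Zhao and Zhang 2020). We add three results to this literature.

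1. **A larger polynomial class.** The problem is polynomial whenever the holding cost index $\kappa$ is bounded (Theorem 2). The number of facilities, and the number holding stock at once, may be arbitrary. Even the simplest version of our recursion is exact whenever the shortest path algorithm is.
2. **An exact boundary.** Unless P = NP, a hereditary class of partial orders on holding costs gives a polynomial problem if and only if its index is bounded (Theorem 3).
3. **The exponent.** Under the strong exponential time hypothesis, *every* fixed order of index $\kappa\ge3$ requires exponent at least $\kappa-1$ in $T$. For nonnegative integer instances with data and optimum at most $T^7$, the worst-case exponent is $\omega\kappa+O(1)$ under the $k$-clique hypothesis (Theorems 2 and 4).

Our method is closest to work on structured plant location, which we reach through the reformulation of Krarup and Bilde (1977). Jones et al. (1995) solve a structured class by shortest paths. Recursions over nested service regions are known for outerplanar networks, and for cost matrices in which the difference of two rows changes sign at most twice (cf. Ageev and Beresnev 1990, Gimadi 2017). Our case $\kappa=0$ has this nested form, and we do not claim its polynomial solvability as new. Nor do we claim the case of fixed $m$, where recording the best open lot of each facility gives a direct $T^{m+O(1)}$ recursion. We know of no earlier result for bounded positive index with unbounded $m$, or of an earlier dichotomy.

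The lower bounds borrow two devices. One is the grouping of Boolean variables, as in Pătraşcu and Williams (2010). The other is the use of a stack to compare three parts of a clique, as in Abboud et al. (2018) and Balasubramanian et al. (2026).

## 2. A Multi-Facility Lot-Sizing Model

### 2.1 The Single-Commodity Flow Model

Period $t=1,\dots,T$ has demand $D_t\ge0$. Facility $j=1,\dots,m$ has setup cost $K_j\ge0$ and unit production, holding and transportation costs $c_{jt},h_{jt},g_{jt}$. All data are rational. With $M\ge\sum_tD_t$, the model is as follows.

**Problem (P):**

$$\text{Minimize}\quad\sum_{j,t}\left(K_j\delta_{jt}+c_{jt}x_{jt}+h_{jt}I_{jt}+g_{jt}b_{jt}\right)$$

subject to

$$x_{jt}+I_{j,t-1}=b_{jt}+I_{jt},\qquad \sum_jb_{jt}=D_t,\qquad x_{jt}\le M\delta_{jt},$$

$$I_{j0}=I_{jT}=0,\qquad x,I,b\ge0,\qquad\delta_{jt}\in\{0,1\}.$$

A *lot* is a pair $a=(j,s)$ of a facility and a production period. It is *available* in periods $t\ge s$, at the unit *price*

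$$f_a(t)=c_{js}+\sum_{r=s}^{t-1}h_{jr}+g_{jt}.$$

Let $t_0$ be the first period of positive demand; if there is none, the problem is trivial. A *plan* assigns an available lot to each period $t\ge t_0$, and that lot is said to *serve* the period. The plan pays the delivery costs $D_tf_a(t)$ and one setup for each lot it uses. Once the setups in (P) are fixed, flow decomposition shows that it is optimal to serve each period from a cheapest available open lot. Thus (P) amounts to finding a cheapest plan.

### 2.2 Model Analysis

Consider two facilities with setup cost 1, no transportation costs, and three periods of demand 2. The holding costs are 0 at facility 1 and 10 at facility 2. Let $c_{11}=1$ and $c_{22}=0$, and let all other production costs be 10. Serving periods 1 and 3 from lot $(1,1)$ and period 2 from lot $(2,2)$ costs 6. The shortest path algorithm considers only plans in which each lot serves consecutive periods, and these cost at least 7.

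To control such interleaving, define the *effective holding rate*

$$\eta_{jt}=h_{jt}+g_{j,t+1}-g_{jt}\qquad(t<T).$$

Every available lot of facility $j$ changes its price by $\eta_{jt}$ between periods $t$ and $t+1$. Facility $i$ *undercuts* facility $j$ if $\eta_{it}<\eta_{jt}$ for some $t$.

**Definition.** The *index* $\kappa$ of an instance is the least integer for which the facilities can be numbered so that each is undercut by at most $\kappa$ higher-numbered facilities.

The index can be found in $O(m^2T)$ operations by the greedy rule for graph degeneracy (Matula and Beck 1983). Repeatedly remove a facility undercut by the fewest remaining ones, and give it the next number. Let $k$ be the largest count at a removal, and let $Q$ be the set remaining just before that removal. The numbering shows $\kappa\le k$. Every member of $Q$ is undercut by at least $k$ members of $Q$, so the first member of $Q$ in any numbering shows $\kappa\ge k$. We use this numbering in Sections 2 and 3.

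Several natural cost structures have small index.

- If holding and transportation costs depend on the facility but not on time, then $\kappa=0$. The same holds whenever one ranking by effective rate is valid in all periods.
- If such a ranking exists after $q$ facilities are set aside, then $\kappa\le q$. Number the exceptions last.
- If each facility stays within $d$ places of a reference position in every period's ranking, then $\kappa\le2d$. Use the reference numbering.

A lot *passes over* period $t$ if it serves an earlier and a later period, but not $t$. In each period, we order the available lots by price, then by facility, then by production period, and *prefer* earlier lots in this order. Preference between two available lots of one facility does not depend on the period. Let $\hat a_j(t)$ be the most preferred lot of facility $j$ available in period $t$.

**Theorem 1 (Limited interleaving property).** *Problem (P) has an optimal plan with the following properties.*

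*(i) If lot $a$ serves period $t$ and lot $b$ passes over $t$, then the facility of $b$ undercuts the facility of $a$.*

*(ii) At most one lot of each facility passes over any period.*

*(iii) A lot of facility $j$ whose first service is in period $t$ equals $\hat a_j(t)$.*

**Proof:** Give the lots of each facility positions $1,\dots,T$ in order of preference. Choose an optimal plan that minimizes the sum of the positions of its lots. Reassign every period to the most preferred available lot among those used. The cost does not rise, and by minimality no lot drops out. If (iii) failed, replacing the offending lot by $\hat a_j(t)$ would lower the sum without raising the cost.

For (i), let $b$ serve $t'>t$. Both lots are available at $t$ and $t'$. Lot $a$ is preferred at $t$, and lot $b$ at $t'$. Hence $f_b-f_a$ is nonnegative at $t$ and nonpositive at $t'$. It is not zero at both, because ties are always broken in the same way. It therefore decreases in some period, which proves (i).

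For (ii), two lots of one facility passing over $t$ would both be available from $t$ onward. The less preferred one could then serve no later period. □

## 3. Solution Methodology

Many lots may pass over one period. By Theorem 1, however, at most $\kappa$ of them belong to facilities numbered at least as high as the serving facility. Our recursion records only these lots. The others are accounted for when longer intervals are assembled.

Let $A_j$ be the set of higher-numbered facilities that undercut $j$. A set of lots is *admissible* if, for some $j$, it consists of at most one lot from each facility in $A_j$. Subsets of admissible sets are admissible. The number $N$ of admissible sets is at most $m(T+1)^\kappa$, and $N=1$ when $\kappa=0$. All matrices below are indexed by admissible sets, and $\star$ is the min-plus product:

$$(X\star Y)[\sigma,\sigma']=\min_{\sigma''}\{X[\sigma,\sigma'']+Y[\sigma'',\sigma']\}.$$

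*Epoch* $u$ separates periods $u$ and $u+1$. For $t_0-1\le u\le v\le T$, the entry $F_{uv}[\sigma,\sigma']$ will be a cost of serving periods $u+1,\dots,v$. The lots of $\sigma$ are already paid for, and those of $\sigma'$ must be paid for by the end. In $G^j_{uv}$, the periods may also use the lot $\hat a_j(u+1)$ without paying its setup.

Set $F_{uu}[\sigma,\sigma']=G^j_{uu}[\sigma,\sigma']=0$ if $\sigma'\subseteq\sigma$, and $\infty$ otherwise. For $u<v$, in order of increasing $v-u$, compute

$$G^j_{uv}[\sigma,\sigma']=\min\begin{cases}G^j_{u,v-1}[\sigma,\sigma']+D_vf_{\hat a_j(u+1)}(v),\\ (G^j_{ut}\star F_{tv})[\sigma,\sigma'],&u<t<v,\end{cases}\tag{1}$$

$$H_{uv}[\sigma,\sigma']=\min\begin{cases}K_j+G^j_{uv}[\sigma,\sigma'\setminus\{\hat a_j(u+1)\}],&1\le j\le m,\\ F_{u,v-1}[\sigma,\sigma']+D_vf_a(v),&a\in\sigma\text{ available in }v,\\ (F_{ut}\star F_{tv})[\sigma,\sigma'],&u<t<v,\end{cases}\tag{2}$$

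$$F_{uv}[\sigma,\sigma']=\min\{H_{uv}[\rho,\rho']:\ \rho\subseteq\sigma,\ \ \sigma'\setminus\sigma\subseteq\rho'\subseteq\sigma'\}.\tag{3}$$

Note that $F_{uv}\le H_{uv}$, and that enlarging $\sigma$ cannot increase $F_{uv}[\sigma,\sigma']$.

Call an instance *small* if its data are nonnegative integers, and both the data and the optimal cost are at most $T^7$. The constant 7 is chosen to cover the instances built in Section 4.

**Theorem 2.** *The optimal cost of (P) is $F_{t_0-1,T}[\emptyset,\emptyset]$. Once the facilities are numbered, an optimal plan can be found*

*(i) in $2^{O(\kappa)}m^4T^{3\kappa+3}$ arithmetic operations, and in $O(mT^3)$ if $\kappa=0$;*

*(ii) in time $O(m^4T^{\omega\kappa+10+\varepsilon})$ for small instances, for any fixed $\kappa$ and $\varepsilon>0$.*

**Proof:** *The recursion does not underestimate.* A finite entry $z$ of $F_{uv}$ or $H_{uv}$ in position $[\sigma,\sigma']$ has the following witness. There is a set $O$ of lots with $\sigma'\subseteq\sigma\cup O$, and an assignment of periods $u+1,\dots,v$ to available lots of $\sigma\cup O$. The delivery costs and the setups of $O$ total at most $z$. The same holds for $G^j_{uv}$, except that the assignment may also use $\hat a_j(u+1)$.

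This follows by induction. For a product, join the two assignments and unite the two sets $O$, using $K_j\ge0$. For the first line of (2), add $\hat a_j(u+1)$ to $O$. The two lines containing $D_v$ extend the assignment by one period, and (3) keeps the witness. Hence the final entry is at least the optimal cost.

*The recursion does not overestimate.* Fix a plan from Theorem 1. Rank its lots by facility number, breaking ties arbitrarily, and add a fictitious lot 0 ranked below all of them. Let $\Gamma_b(e)$ be the set of lots ranked strictly above $b$ that serve periods on both sides of epoch $e$. Parts (i) and (ii) of Theorem 1 give

$$a\text{ serves }t\quad\Longrightarrow\quad\Gamma_a(t-1)=\Gamma_a(t),\text{ and this set is admissible.}\tag{4}$$

Let $C(u,v)$ be the plan's delivery cost in periods $u+1,\dots,v$, plus the setups of the lots whose first service is in these periods. This quantity is additive over adjacent intervals.

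We claim the following. If all lots serving periods $u+1,\dots,v$ rank above $b$, and $\Gamma_b(u)$ and $\Gamma_b(v)$ are admissible, then

$$F_{uv}[\Gamma_b(u),\Gamma_b(v)]\le C(u,v).\tag{5}$$

The case $b=0$, $u=t_0-1$, $v=T$ is the inequality we need.

We use induction on $v-u$; the case $u=v$ is immediate. Let $a$ be the lowest-ranked lot serving in the interval, and let $t_1<\dots<t_q$ be the periods it serves there. Write $\gamma(e)=\Gamma_a(e)$. The sets $\gamma(u)$ and $\gamma(v)$ are admissible because they are subsets of $\Gamma_b(u)$ and $\Gamma_b(v)$. The sets $\gamma(t_i-1)=\gamma(t_i)$ are admissible by (4). Call the epoch pairs $(u,t_1-1),(t_1,t_2-1),\dots,(t_q,v)$ *gaps*. The induction hypothesis, with $a$ in place of $b$, gives

$$F_{ee'}[\gamma(e),\gamma(e')]\le C(e,e')\qquad\text{for every gap }(e,e').\tag{6}$$

Every lot of $\Gamma_b(v)\setminus\Gamma_b(u)$ has its first service in the interval. Consequently,

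$$\Gamma_b(v)\setminus\Gamma_b(u)\subseteq\gamma(v)\cup\{a\}.\tag{7}$$

*Case 1: $a$ serves some period $t\le u$.* Then $a\in\Gamma_b(u)$. By (6) and monotonicity in the first index,

$$F_{ue}[\Gamma_b(u),\gamma(e)]\le C(u,e)$$

holds for $e=t_1-1$. Extend this inequality over each period $t_i$ by the second line of (2), and over each later nonempty gap by the third line and (6). The last extension gives $H_{uv}[\Gamma_b(u),\gamma(v)]\le C(u,v)$. Since $a\in\Gamma_b(u)$, relations (7) and (3) give (5).

*Case 2: the first service of $a$ is $t_1$.* By Theorem 1(iii), $a=\hat a_j(t_1)$ for its facility $j$. Put $w=t_1-1$. Apply the first line of (1) at each $t_i$, and the second line with (6) at each later nonempty gap. This gives

$$K_j+G^j_{wv}[\gamma(w),\gamma(v)]\le C(w,v).$$

Let $\rho'=\gamma(v)\cup(\{a\}\cap\Gamma_b(v))$. The first line of (2) gives $H_{wv}[\gamma(w),\rho']\le C(w,v)$. If $w>u$, attach the first gap by the third line of (2). In either event $H_{uv}[\gamma(u),\rho']\le C(u,v)$, and (7) and (3) give (5).

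*Running time.* Prices and the lots $\hat a_j(t)$ come from prefix sums and prefix minima. The recursion uses $O(mT^3)$ min-plus products of order $N$, the entrywise minima of these products, and $2^{O(\kappa)}mT^2N^2$ other operations. Direct multiplication proves (i).

For a small instance all terms are nonnegative, so entries above $T^7$ may be replaced by $\infty$. A min-plus product with entries in $\{0,\dots,Z,\infty\}$ takes time $ZN^{\omega+o(1)}$, up to logarithmic factors (Alon et al. 1997). This proves (ii). In both cases, tracing back the witnesses recovers a plan within the same bound. □

Setup costs may also depend on the period, at the expense of one more factor $T$ in the running time. Parts (i) and (ii) of Theorem 1 remain valid. In place of part (iii), keep a matrix $G^a_{uv}$ for every lot $a$ available in period $u+1$.

If only the empty set is admitted, the recursion still returns a feasible plan in $O(mT^3)$ operations, whatever the index. It costs no more than any plan in which each lot serves consecutive periods, since (1) prices each such run and (2) joins the runs. It is therefore exact whenever the shortest path algorithm is.

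### 3.1 Managerial Implications for the Decomposition

The index does not involve production costs. A manager can therefore charge any prices for production capacity without changing the index of any product. Consider the multi-item model (P′) of Wu and Golbasi (1998). Its items are linked by the constraints $\sum_i\beta^i_{jt}x^i_{jt}\le u_{jt}$, and setups use no capacity. Assume that it is feasible, with zero initial and final stock.

**Corollary 1.** *If every item has index at most a fixed $\kappa$, the best bound of the Wu–Golbasi Lagrangean decomposition of (P′) can be computed exactly in polynomial time.*

**Proof:** The best decomposition bound is the minimum cost over the intersection of the convex hulls of the two subproblems' feasible sets (Guignard and Kim 1987). The resource subproblem is a linear program, and all its constraints other than capacity also occur in the product subproblems. By linear programming duality, the bound is

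$$\max_{\mu\ge0}\Big\{\sum_i z_i(\mu)-\sum_{j,t}\mu_{jt}u_{jt}\Big\},$$

where $z_i(\mu)$ is the optimum for item $i$ with production costs $c^i_{jt}+\beta^i_{jt}\mu_{jt}$. This is a linear program in variables $(\mu,z_i)$, with one constraint of polynomial encoding length for each item and plan. Theorem 2 separates these constraints in polynomial time. Polynomial separation implies polynomial optimization (Grötschel et al. 1988). □

## 4. Computational Limits

Let $\Pi$ be a partial order $\preceq$ on the facilities. An instance *respects* $\Pi$ if $j\preceq i$ implies $\eta_{jt}\le\eta_{it}$ for all $t$. Define the index $\kappa(\Pi)$ as before, reading "$i$ undercuts $j$" as $j\not\preceq i$. An instance respecting $\Pi$ has index at most $\kappa(\Pi)$. The greedy argument of Section 2.2 also gives, for $\kappa=\kappa(\Pi)$, a nonempty set $Q$ of facilities such that

$$|\{i\in Q:x\not\preceq i\}|\ge\kappa\qquad\text{for every }x\in Q.\tag{8}$$

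Call an instance *basic* if it is small, has no transportation costs, and has one common setup cost. All our lower bounds hold for basic instances. We first store numbers in the prices of lots, then impose constraints on these numbers, and finally move them between facilities.

### 4.1 Storing Numbers in Lots

Fix an integer $R\ge1$. A *schedule* has variables $\alpha$, each with a facility $j(\alpha)$ and a value $v_\alpha\in\{0,\dots,R\}$. It has steps $\tau=1,\dots,L$. A step either creates one variable or tests an ordered pair of distinct variables. Each variable is created once, before its tests. It is *pending* after a step if it has been created and occurs in a later step. We require:

- **(S1)** If $\alpha$ occurs in a step and $\beta\ne\alpha$ is pending after it, then $j(\alpha)\not\preceq j(\beta)$.
- **(S2)** In a test $(\alpha,\beta)$, we have $j(\alpha)\not\preceq j(\beta)$.

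Given integer functions $U_\alpha$ and integers $d_{e\theta}\ge0$, put

$$\Phi(v)=\sum_\alpha U_\alpha(v_\alpha)+\sum_{\text{tests }e=(\alpha,\beta)}\ \sum_{\theta=-R}^Rd_{e\theta}\min\{\theta-v_\alpha,-v_\beta\}.\tag{9}$$

Let the integer $B\ge1$ bound all $|U_\alpha(v)|$ and the total $\sum_{e,\theta}d_{e\theta}$.

**Lemma 1.** *One can construct an instance respecting $\Pi$ and an integer $C_0$ such that the optimal cost lies in $C_0+\min_v\Phi(v)+[0,4RL)$. The instance has $LR\le T\le3LR$, one common setup cost and no transportation costs. Its data are nonnegative integers, and the data and optimal cost are $O(L^2R^2B)$.*

**Proof:** Let $\Lambda=10R$, and let every setup cost be $K=10RB$. Each step becomes a block of periods, and the variables of the step *occur* in every period of its block. Each occurrence is given a *level*.

*Creation of $\alpha$ at step $\tau$.* Use periods labelled $*,0,1,\dots,R$, all with level $\tau\Lambda$. At facility $j(\alpha)$, production in period $*$ costs $\tau\Lambda+3R$; call this lot the *reserve* of $\alpha$. Production in period $v$ costs $\tau\Lambda-v$; call this lot *option $v$*. Demand is $K$ in period $*$ and $W_v-W_{v+1}$ in period $v$, where

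$$W_v=\left\lfloor\frac{2K-U_\alpha(v)}{3R+v}\right\rfloor\quad(0\le v\le R),\qquad W_{R+1}=0.$$

These demands are nonnegative because $(2K-B)(s+1)\ge(2K+B)s$ for $0\le s<4R$.

*Test $e=(\alpha,\beta)$ at step $\tau$.* Use periods labelled $\theta=-R,\dots,R$, with demands $d_{e\theta}$. The level of $\alpha$ is $\tau\Lambda+\theta$, and the level of $\beta$ is $\tau\Lambda$.

All other production costs are $(L+1)\Lambda$. From the creation of $\alpha$ onward, let $\lambda_\alpha(t)$ be its level at its first occurrence in or after period $t$. If there is no such occurrence, let $\lambda_\alpha(t)=(L+1)\Lambda$. This function is nondecreasing. Set $h_{jT}=0$, and for $t<T$ set

$$h_{jt}=\max\big(\{0\}\cup\{\lambda_\beta(t+1)-\lambda_\beta(t):\beta\text{ occurs in }t,\ j(\beta)\preceq j\}\big).$$

These holding costs respect $\Pi$.

*Prices.* From the creation of $\alpha$ onward,

$$h_{j(\alpha),t}\ge\lambda_\alpha(t+1)-\lambda_\alpha(t),$$

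since the right side is zero unless $\alpha$ occurs in $t$. We claim equality whenever $t$ precedes the last occurrence of $\alpha$. Otherwise some $\beta\ne\alpha$ occurs in $t$, with $j(\beta)\preceq j(\alpha)$ and $\lambda_\beta(t+1)>\lambda_\beta(t)$. By (S1), $\alpha$ is not pending after this step. So $\alpha$ occurs in the step, and $t$ is not its last period. The level of $\beta$ thus rises within the block, and the step must be the test $(\beta,\alpha)$. This contradicts (S2).

Up to the last occurrence of $\alpha$, its available option $v$ therefore has price $\lambda_\alpha(t)-v$, and its reserve has price $\lambda_\alpha(t)+3R$. Afterwards these expressions are lower bounds. During step $\tau$, the reserves and options of the variables in that step cost at most $\tau\Lambda+4R$. Every other available lot costs at least $\tau\Lambda+8R$.

*Open lots.* An optimal solution opens every reserve, since opening a missing one saves at least $5RK>K$ in its period $*$. Each period is then served by a reserve or option of a variable occurring in it. No lots other than reserves and options are opened.

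Each variable has at least one open option. Otherwise opening option $v$ would save at least

$$(3R+v)W_v>2K-B-4R>K.$$

If a variable has several open options, close all but the earliest. This affects at most $W_0+B$ units and raises their price by at most $R$. The loss is at most $(2K+B)/3+RB<K$, which is less than the setup saved. Thus exactly one option $v_\alpha$ is open for each $\alpha$.

*Cost.* Take any choice of one option per variable, with all reserves open. Apart from a constant, the creation block of $\alpha$ costs

$$2K-(3R+v_\alpha)W_{v_\alpha}\in U_\alpha(v_\alpha)+[0,4R).$$

Apart from a constant, each test block costs its term in (9). Let $C_0$ be the sum of the constants. Finally, total demand is $O(LK)$ and every price paid is $O(LR)$, which gives the size bound. □

### 4.2 Imposing Constraints

We now use a more convenient description. At any moment each facility is either empty or holds one variable. A facility is *exposed* if no occupied facility lies strictly above it in $\Pi$. A *procedure* starts with all facilities empty and uses three operations.

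- **Create** a variable $\alpha$ at an empty exposed facility, and require $v_\alpha$ to lie in a specified set.
- **Compare** variables $\alpha,\beta$ at two distinct exposed facilities, and require $v_\alpha-v_\beta$ to lie in a specified set. This needs a *helper*, meaning an empty exposed facility that is not above both of them.
- **Discard** a variable.

The procedure is *satisfiable* if some values in $\{0,\dots,R\}$ meet all its requirements. Since value sets can be restricted, we may assume that $R$ exceeds any given absolute constant.

**Lemma 2.** *Satisfiability of a procedure with $L'$ operations, whose sets are given as tables, reduces to a basic instance respecting $\Pi$ with $T=O(L'R)$. The construction takes time $R\cdot\mathrm{poly}(L',m,\log R)$.*

**Proof:** Keep the creations and omit the discards. In a comparison, name the variables so that the helper is not above $j(\alpha)$, negating the specified set if necessary. Create a new variable $\gamma$ at the helper. Then test $(\gamma,\alpha)$, $(\gamma,\beta)$ and $(\alpha,\beta)$, in that order.

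The three facilities are exposed before the comparison. So the only relation that could violate (S1) or (S2) is $j(\beta)\prec j(\gamma)$. It violates neither, because $\gamma$ is not pending after any step containing $\beta$, and $\gamma$ comes first in their test. We obtain a schedule with $L\le4L'$ steps.

Charge a penalty of 1 for each violated creation requirement. For a comparison, let $\chi$ be 0 on permitted differences and 1 elsewhere. With $s=v_\alpha+v_\gamma-R$, charge

$$\chi(v_\alpha-v_\beta)+2v_\beta s+(2R+1)s^2.\tag{10}$$

This equals $\chi(v_\alpha-v_\beta)$ when $v_\gamma=R-v_\alpha$, and is at least 1 otherwise. The total penalty $\Psi$ thus has minimum 0 if the procedure is satisfiable, and at least 1 if it is not.

Up to functions of single variables, (10) equals

$$\big[\chi(v_\alpha-v_\beta)-(v_\alpha-v_\beta)^2\big]-(v_\gamma-v_\beta)^2-(2R+1)(v_\gamma-v_\alpha)^2.$$

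Each of the three terms is an integer concave function of the difference in one test. For the first term, this holds because the second differences of $\chi$ are at most 2.

An integer concave function $\psi$ on $\{-R,\dots,R\}$ is an integer affine function minus $\sum_{|\theta|<R}d_\theta(x-\theta)^+$, where

$$d_\theta=2\psi(\theta)-\psi(\theta-1)-\psi(\theta+1)\ge0.$$

Also $-(v-v'-\theta)^+=v'+\min\{\theta-v,-v'\}$. Hence $\Phi=4RL\Psi$ has the form (9). Before scaling, all slopes are $O(R^2)$ and all values are $O(R^3)$, so we may take $B=O(L^2R^4)$.

By Lemma 1, the optimal cost is below $C_0+4RL$ exactly when the procedure is satisfiable. The data and optimal cost are $O(L^4R^6)=O(T^6)$, so the instance is basic for $R$ large enough. All data are given by the explicit formulas above. □

### 4.3 Moving Information Between Facilities

Let a value encode a *word* $X\in\{0,\dots,n-1\}$ and a *tag* $Y\in\{0,\dots,p-1\}$ as $X+2nY$, with $R=O(np)$. Every creation requires a value of this form. The difference of two such values determines both the difference of their words and the difference of their tags. A comparison can therefore require equal words, equal tags, or both.

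To *copy* a variable, create a new one and compare the two, requiring equal words. To *shift* a variable, copy it and discard the original. A *token* is a word carried by successive shifts.

**Lemma 3 (Sweep).** *Let $Q$ satisfy (8). Suppose that $r$ tokens, $1\le r\le\kappa$, occupy a down-set of $Q$, that the rest of $Q$ is empty, and that no occupied facility outside $Q$ is above a member of $Q$. Provided the comparisons have helpers, $O(r^2)$ operations can choose one tag and impose any specified relation between that tag and each token's word. The tokens again end on a down-set. If $r\le\kappa-1$, helpers always exist within $Q$.*

**Proof:** Let $I\ne J$ be down-sets of $Q$ of size $r$. Choose $x$ maximal in $I\setminus J$ and $y$ minimal in $J\setminus I$. Then $I\cup\{y\}$ is a down-set in which both $x$ and $y$ are maximal. A token can therefore be shifted from $x$ to $y$, or back. The *move* from $x$ to $y$ produces a down-set with one more element in common with $J$. So $J$ is reached within $r$ moves.

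For any $x\in Q$, the set in (8) is a down-set avoiding $x$, and it contains a down-set of size $r$. Moving to that down-set forces the token at $x$ to move. Treating the tokens in turn, we move each at least once in at most $r^2$ moves.

Perform each move as three shifts, $x\to y\to x\to y$. Whenever a shift copies a variable created during this sweep, require equal tags as well. After the second shift, the tokens occupy the same down-set as before the move. If the preceding move of this sweep involved another token, that token is still exposed. Compare it with the new variable at $x$, requiring equal tags.

These comparisons connect all variables created in the sweep, so they share one tag. No comparison links this tag to an earlier one. Each token has a variable created in the sweep, and we impose its relation as a creation requirement there.

Finally, let $r\le\kappa-1$. At a comparison involving $x$, the occupied part of $Q$ is a down-set with at most $\kappa-1$ members other than $x$. By (8), some empty $z\in Q$ has $x\not\preceq z$. It lies outside the occupied down-set, so it is exposed and is a helper. □

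We will use sweeps to perform a *clique check* in a simple graph with $\nu$ vertices. Words encode $\ell$-tuples of vertices and tags encode single vertices, so $R=O(\nu^{\ell+1})$. Make one sweep for each entry of each token's word. Require its tag to equal that entry and to be adjacent to every other entry of every token's word. These requirements can be met exactly when all the entries are distinct and form a clique.

### 4.4 The Dichotomy and the Exponent

A class of finite partial orders is *hereditary* if it is closed under isomorphism and induced suborders. In planning terms, it remains valid when facilities are removed.

**Theorem 3 (Dichotomy).** *Let $\mathcal C$ be a hereditary class, and restrict (P) to instances that respect an order in $\mathcal C$. If the index is bounded on $\mathcal C$, the problem is solvable in polynomial time. Otherwise it is strongly NP-hard, even for basic instances.*

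**Proof:** The first statement follows from Theorem 2.

Write $\mathbf k+\mathbf k$ for two mutually incomparable chains of $k$ elements each. Dujmović et al. (2012, Theorem 3.1) prove that, for $k\ge2$, an order of width $w$ with no induced $\mathbf k+\mathbf k$ extends an interval order of width at most $(2k-3)w$. Number the intervals by their right endpoints. If $i$ follows $j$ and $j\not\preceq i$, then the interval of $i$ contains the right endpoint of the interval of $j$. At most $(2k-3)w$ intervals contain that point, so the index is at most $(2k-3)w$.

A hereditary class of unbounded index therefore contains all antichains or all orders $\mathbf k+\mathbf k$. Given a graph and a clique size $r$, take $\Pi$ to be the antichain on $r+2$ elements or the two chains of $r+1$ elements each, accordingly. In both cases the whole order satisfies (8) with $\kappa=r+1$.

Create $r$ tokens on a down-set, from the bottom upward, and perform a clique check with $\ell=1$. This procedure has polynomial length and $R=O(\nu^2)$. It is satisfiable exactly when the graph has an $r$-clique. Lemma 2 turns it into an instance whose size and numbers are polynomially bounded. □

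The next theorem consists of two unconditional reductions. The conclusion of (i) would refute the strong exponential time hypothesis (Impagliazzo and Paturi 2001). The conclusion of (ii) would refute the $k$-clique hypothesis, which states that detecting a $k$-clique requires time $\nu^{\omega k/3-o(1)}$ (Lincoln et al. 2018, Hypothesis 1.2).

**Theorem 4.** *Let $\varepsilon>0$.*

*(i) Let $\Pi$ be any fixed order of index $\kappa\ge3$. Suppose that basic instances respecting $\Pi$ can be solved in time $O(T^{\kappa-1-\varepsilon})$. Then, for some $\varepsilon'>0$, satisfiability of CNF formulas with $s$ variables and $c$ clauses can be decided in time $2^{(1-\varepsilon')s}\mathrm{poly}(s,c)$.*

*(ii) For each $\kappa\ge2$ there is an order of index $\kappa$ on $3\kappa$ facilities with the following property. If basic instances respecting it can be solved in time $O(T^{\omega(\kappa-1)-\varepsilon})$, then for some $k\ge3$, a $k$-clique can be detected in time $O(\nu^{\omega k/3-1})$.*

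**Proof:** Put $r=\kappa-1$. We may assume $\varepsilon<1$.

(i) Split the Boolean variables into $r$ groups of size at most $\lceil s/r\rceil$. Create $r$ tokens on a down-set of a set $Q$ satisfying (8). The word of token $i$ encodes an assignment to group $i$. Make one sweep per clause. Its tag names a token, and the word of the named token must satisfy the clause.

This procedure is satisfiable exactly when the formula is. Lemma 2 gives $T=O(c\,2^{s/r})$, with construction time $2^{s/r}\mathrm{poly}(s,c)$. Solving the instance takes time $2^{(1-\varepsilon/r)s}\mathrm{poly}(c)$. Since $r\ge2$, this proves (i).

(ii) On facilities $1,\dots,3\kappa$, let $j\prec i$ exactly when $i>j+\kappa$. The natural numbering shows that the index is at most $\kappa$. For $0\le b\le2r$, the *window*

$$Q_b=\{b+1,\dots,b+\kappa+1\}$$

is an antichain satisfying (8). Hence the index equals $\kappa$.

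We keep a stack of words at facilities $1,\dots,b$, keep the active tokens in $Q_b$, and leave all higher-numbered facilities empty. Initially $b=0$. All facilities of the window are exposed. Facility $b+\kappa+2$ lies above only one of them, so it is a helper for every comparison in the window. Lemma 3 therefore permits clique checks on up to $\kappa=r+1$ tokens.

With $r$ active tokens, the window has two empty facilities. To *push* a word, first shift away any token at $b+1$. Then copy the word to $b+1$ and increase $b$. To *pop*, first shift away any token at $b+\kappa+1$, and then decrease $b$. The top word of the stack becomes an additional active token.

Take three groups of $r$ words, each word encoding an $\ell$-tuple of vertices, and proceed as follows.

**Step 1:** Create the first group and perform a clique check. Push the whole group twice, and discard its active tokens.

**Step 2:** Create the second group. Repeat $r$ times: pop a word, perform a clique check, and discard the popped token. Then push the second group once, and discard its active tokens.

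**Step 3:** Create the third group. Repeat $2r$ times: pop a word, perform a clique check, and discard the popped token.

The stack height never exceeds $2r$, and every two of the $3r$ words take part in a common check. The procedure is therefore satisfiable exactly when the graph has a clique of size $k=3r\ell$.

For fixed $r$ and $\ell$, Lemma 2 gives $T=O(\nu^{\ell+1})$, with construction time $\nu^{\ell+1+o(1)}$. The assumed algorithm takes time $O(\nu^{(\ell+1)(\omega r-\varepsilon)})$. Choose $\ell\ge3$ with $\varepsilon(\ell+1)\ge\omega r+1$. Both times are then $O(\nu^{\omega r\ell-1})=O(\nu^{\omega k/3-1})$. □

Under the $k$-clique hypothesis, the best exponent of $T$ for small instances of index at most $\kappa$, where $\kappa\ge2$, thus lies between $\omega\kappa-\omega$ and $\omega\kappa+10$. We have not determined the additive constant. For unrestricted data we do not claim that the coefficient 3 in Theorem 2(i) is optimal. A truly subcubic min-plus product would lower it on the range of weights that the product handles (cf. the recent preprint of Alman and Vassilevska Williams 2026).
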